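# CurvZO Freezes: Curvature-Guided Sparse Zeroth-Order Sampling Ends on a Uniformly Random Static Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) fine-tuning perturbs only some parameters at each step. CurvZO (S. Wang et al., 2026) chooses them using running curvature scores, which are themselves computed from the earlier choices. We determine which parameters this feedback loop ends up training. For every smoothing coefficient $\beta\in(0,1)$, a fixed integer budget and persistent gradients, **the mask almost surely stops changing**. With $d\to\infty$ equal blocks, a proportional budget, and early gradients that stay near a sequence spread over at least $\log^3 d$ blocks, **the final mask is asymptotically uniform in total variation**, whatever the curvature. The freezing time is $(1+o(1))\log d/\kappa$, where $\kappa$ is the root of an explicit series depending only on $\beta$. As $\beta\to0$, we have $\log(1/\kappa)\sim\pi^2/(3\beta)$.

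## 1 Introduction

ZO methods fine-tune large models from loss values alone, at close to the memory cost of inference (Malladi et al., 2023). To reduce noise, sparse variants restrict perturbations to selected parameters. Sparse-MeZO selects by weight magnitude (Liu et al., 2024), and SensZOQ by precomputed Fisher information (Guo et al., 2025). CurvZO selects online, sampling each parameter block with probability proportional to the square root of a running score.

However, the convergence analysis of CurvZO uses probabilities computed from the true Fisher diagonal. The running scores behave differently. A block that is not sampled receives nothing while its score decays, so it becomes less likely to be sampled again. An analysis of a single step cannot detect the accumulated effect.

This raises a question about the closed loop: *Which parameters does CurvZO end up training, and when is the choice made?*

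Our contributions are the following.

- **Almost Sure Freezing.** If the budget never exceeds an integer $b$, at most $b$ blocks are perturbed infinitely often. This covers unequal blocks and adaptive budgets.
- **Uniformity of the Final Mask.** With many equal blocks, the surviving set is statistically indistinguishable from a set drawn without looking at the loss.
- **Sharp Freezing Time.** We find its exact first-order asymptotics. The constant does not depend on the gradients, the block size or the budget fraction.
- **Slow Forgetting.** At a stationary point of the averaged, unnormalized score recursion, at most three parameters' worth of budget is moved away from uniform sampling.

## 2 Preliminaries

### 2.1 The CurvZO Sampler

The $n_{\rm tot}$ parameters are divided into $d$ blocks, indexed by $i$. Blocks of size one give the per-parameter method. Fix $\beta\in(0,1)$ and write
$$a=1-\beta,\qquad q=\sqrt a.$$

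At step $t\ge0$, the minibatch gradient $g^t$ may depend on the whole past. Given the past and $g^t$, the sampler independently draws $m_i^t\sim\mathrm{Bernoulli}(\pi_i^t)$ and $z^t\sim\mathcal N(0,I)$, and sets $v_i^t=m_i^tz_i^t$. Block $i$ is *perturbed* if $m_i^t=1$ and *missed* otherwise. We write $|m^t|=\sum_i m_i^t$.

The response is $\Delta_t=\langle g^t,v^t\rangle$. This is the central difference in the small-radius limit, and it is exact for quadratic losses. From positive initial scores, the normalized score update and sampling rule of S. Wang et al. (2026) are
$$
S_i^{t+1}=aS_i^t+\beta\Delta_t^2\frac{\|v_i^t\|^2}{\|v^t\|^2},
\qquad
\pi_i^t=\min\Big\{1,\sqrt{S_i^t/\ell_t}\Big\}. \tag{1}
$$
The added term is the *gain* of block $i$, taken to be zero if the mask is empty. The *level* $\ell_t>0$ is determined by the past. A *fixed budget* is an integer $1\le B<d$, with $\ell_t$ chosen so that $\sum_i\pi_i^t=B$.

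### 2.2 Reinforcement with Forgetting

Trapping under exponential forgetting is a known phenomenon. It occurs in discounted urns and network formation models (Pemantle and Skyrms, 2004b, who credit the urn case to Rubin). It also occurs in the cross-entropy method with constant smoothing (Costa et al., 2007). Sidorova (2018) gives monopoly criteria for time-dependent two-color urns. Our first theorem belongs to this family.

The closest quantitative work is Pemantle and Skyrms (2004a). They find the exponential rate of the trapping time for one-dimensional processes as forgetting vanishes. In higher dimensions they prove an exponential lower bound without the constant. We work in a different limit, with fixed forgetting and growing dimension, and obtain the trapping time itself to first order, together with the law of the trap.

Other ZO samplers guard against starvation. AdaLeZO (F. Wang et al., 2026) and SAZO (Wan et al., 2026) add uniform exploration and leave unsampled scores unchanged. Wan et al. analyze their feedback loop over training examples. They also observe that identifying a general parameter-wise adaptation takes $\Omega(d)$ scalar responses. We show that, for fixed $\beta$, CurvZO commits permanently after only $\Theta(\log d)$ responses.

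## 3 Long-Run Behavior of CurvZO

### 3.1 Almost Sure Freezing

We first require that gradients neither explode nor disappear.

**Assumption 3.1 (Persistent Gradients).** We have $\sup_t\mathbb E\|g^t\|^2<\infty$. There are $\gamma,p_0>0$ such that $\mathbb P(\|g_i^t\|^2\ge\gamma\mid\text{past})\ge p_0$ for all $i,t$.

**Theorem 3.2 (Freezing).** *Suppose Assumption 3.1 holds and $\sum_i\pi_i^t\le b$ for all $t$, where $b<d$ is an integer. Then almost surely at most $b$ blocks are perturbed infinitely often. For a fixed budget $B$, almost surely there are a set $A$ of $B$ blocks and a least time $\tau<\infty$ such that*
$$m^t=\mathbf 1_A\qquad\text{for all }t\ge\tau.$$

The first statement covers CurvZO's adaptive budget with $b=\lceil B_{\max}\rceil$, whether or not clipped probability is redistributed. The inverse-probability gradient estimator remains unbiased at every step, yet it is eventually zero on at least $d-b$ blocks. Appendix A gives the proof.

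### 3.2 Distribution of the Final Mask

Freezing could be useful if $A$ contained the blocks of highest curvature. To examine this, let $d\to\infty$ with $\beta$ fixed. All blocks have a fixed size $n$, all initial scores equal $1$, and the fixed budget satisfies $B/d\to\rho\in(0,1)$. Put
$$L=\log d,\qquad T=\lceil L^{1.1}\rceil.$$
"With high probability" means with probability $1-o(1)$.

**Assumption 3.3 (Spread-Out Gradients).** Assumption 3.1 holds with $p_0$ fixed and $\gamma\ge d^{-O(1)}$. There are deterministic vectors $\bar g^t$, $t<T$, such that:

1. $L^{-1}\le\|\bar g^t\|^2/d\le L$;
2. $\max_i\|\bar g_i^t\|^2\le L^{-3}\|\bar g^t\|^2$;
3. with high probability, $\|g^t-\bar g^t\|\le L^{-2}\|\bar g^t\|$ for all $t<T$.

For a fixed minibatch order, one can take $\bar g^t$ to be the gradient of minibatch $t$ at the initial weights. Condition 1 then puts the initial scores on roughly the right scale. Condition 3 asks for a small learning rate during the first $T$ steps.

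**The Neutral Sampler.** We compare (1) with the process that has the same sampling rule and the update
$$
S_i^{t+1}=aS_i^t+c_tm_i^tW_i^t,\qquad c_t=\frac{\beta\xi_t^2\|\bar g^t\|^2}{nd}. \tag{2}
$$
Here $W_i^t\sim\chi_n^2$ and $\xi_t\sim\mathcal N(0,1)$ are fresh independent variables. This process treats all blocks symmetrically.

**Proposition 3.4 (Decoupling).** *Under Assumption 3.3, the laws of $(m^t,S^{t+1})_{t<T}$ under (1) and (2) are at total variation distance $o(1)$. This also holds for any level rule that is symmetric in the scores and keeps $\sum_i\pi_i^t\ge\rho d/2$.*

The sampler freezes within this window, so the comparison determines its entire future.

**Theorem 3.5 (Uniform Final Mask).** *Under Assumption 3.3, the total variation distance between the law of $A$ and the uniform law on $B$-element subsets tends to zero.*

For example, take a constant gradient in which $k=\lceil L^3\rceil$ blocks have squared norm $d/k$ and all others have squared norm $d^{-10}$. The budget could hold the $k$ important blocks many times over. Nevertheless, CurvZO permanently discards a fraction $1-\rho+o(1)$ of them.

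Proposition 3.4 is proved in Appendix B, and Theorem 3.5 in Appendices C and D.

### 3.3 Freezing Time

**Theorem 3.6 (Sharp Freezing Time).** *Let $\kappa$ be the unique solution in $(0,\log(1/q))$ of*
$$
\sum_{j\ge1}e^{\kappa j}q^j\prod_{k=1}^{j-1}(1-q^k)=1. \tag{3}
$$
*Under Assumption 3.3,*
$$\frac{\tau}{\log d}\longrightarrow\frac1\kappa\qquad\text{in probability}.$$
*Moreover, $\beta\log(1/\kappa)\to\pi^2/3$ as $\beta\to0$.*

For intuition, regard each missed block as a vacancy. Late in the process, a new vacancy is refilled with successive probabilities close to $q,q^2,\ldots$. When it is refilled, the budget forces another vacancy to open. Each of the $d-B$ vacancies thus follows a terminating renewal process, and (3) is the classical equation for its tail exponent (Feller, 1971, Chapter XI).

The difficulty is that all vacancies interact through the random level $\ell_t$. The proof in Appendices C and D shows that the steep lower tail of the scores keeps this level nearly constant from one step to the next.

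### 3.4 Slow Forgetting

Small $\beta$ delays freezing, so we also examine the averaged recursion. Let $F_i$ be a fixed Fisher diagonal. For the unnormalized per-parameter score $\Delta^2v_i^2$, the mean formula of S. Wang et al. (2026, Eq. 6) gives the stationarity condition
$$
S_i=\pi_i\Big(\sum_j\pi_jF_j+(3-\pi_i)F_i\Big),\qquad \pi_i=\min\{1,\sqrt{S_i/\ell}\}. \tag{4}
$$

**Proposition 3.7 (Nearly Uniform Equilibrium).** *Every solution of (4) with positive scores and $\sum_i\pi_i=B<d$ satisfies*
$$-\frac3d\le\pi_i-\frac Bd\le\frac{3F_i}{\sum_jF_j}.$$
*In particular, $\sum_i(\pi_i-B/d)^+\le3$.*

This holds in every dimension and for every curvature profile. Appendix E gives the proof.

## 4 Conclusion

Under persistent gradients and a fixed budget, CurvZO eventually becomes a static-mask method. In the high-dimensional regime studied here, it selects that mask uniformly at random, after $(1+o(1))\log d/\kappa$ steps. The loss influences neither the limiting distribution nor the constant $\kappa$.

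## 5 Limitations

We analyze the published equations and report no experiments. An implementation with a probability floor cannot freeze.

Theorems 3.5 and 3.6 assume equal blocks and a fixed budget, and their error bounds decay slowly. They do not contradict the reported gains of CurvZO, which use tensors of very different sizes.

Complete freezing is also slow for small $\beta$. The constant $1/\kappa$ is about $40$ at $\beta=1/2$ and exceeds $10^{12}$ at $\beta=0.1$. Proposition 3.7 addresses that regime only through stationary points of the unnormalized score.

## Impact Statement

This work is theoretical. It suggests including random static masks as a baseline when evaluating adaptive sparse optimizers.

## Appendix A. Proof of Theorem 3.2

Throughout the appendices, $\mathcal F_t$ is the history before step $t$.

Put $\theta=\beta\gamma/(10^5n_{\rm tot})$. If $m_i^t=1$ and $\|g_i^t\|^2\ge\gamma$, each of the events
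$$\Delta_t^2\ge\gamma/100,\qquad \|z_i^t\|^2\ge1/100,\qquad \|v^t\|^2\le10n_{\rm tot}$$
has probability at least $0.9$ over $z^t$. Hence, on $\{m_i^t=1\}$,
$$\mathbb P(\text{block }i\text{ gains at least }\theta\mid\mathcal F_t,m^t)\ge p_0/2. \tag{5}$$

**Step 1: A Uniform Chance of Trapping.** Condition on a history with $\max_iS_i^{t_0}\le K$, and let $A_0$ consist of $b$ blocks of highest score. Let $\tilde{\mathbb E}$ refer to the continuation in which all other blocks are forced to be missed, with probabilities still computed by (1). The original probability that no block outside $A_0$ is perturbed again equals
$$\tilde{\mathbb E}\prod_{t\ge t_0}\prod_{i\notin A_0}(1-\pi_i^t). \tag{6}$$

In this continuation $A_0$ keeps the highest scores, so $\pi_i^t\le b/(b+1)$ for $i\notin A_0$. Let $j_t$ have the lowest score in $A_0$. The budget forces $\pi_{j_t}^t<1$. Therefore, for $i\notin A_0$,
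$$\pi_i^t\le\pi_{j_t}^ty_t,\qquad y_t=\min\Big\{1,\sqrt{Ka^{t-t_0}/S_{j_t}^t}\Big\}.$$

Call $t$ a success for $j_t$ if that block gains at least $\theta$. By (5), this has conditional probability at least $p_0\pi_{j_t}^t/2$. At a block's $k$-th success, $k\ge2$, its previous success occurred no earlier than $t_0+k-2$. Thus $y_t\le q^{k-1}\sqrt{K/\theta}$ at that time, and
$$
\tilde{\mathbb E}\sum_{t\ge t_0}\sum_{i\notin A_0}\pi_i^t
\le\frac{2d}{p_0}\,\tilde{\mathbb E}\sum_{\text{successes }t}y_t
\le\frac{2db}{p_0}\Big(1+\frac{\sqrt{K/\theta}}{1-q}\Big).
$$
Since $1-x\ge e^{-(b+1)x}$ on $[0,b/(b+1)]$, Jensen's inequality bounds (6) below by some $\varepsilon_K>0$ independent of $t_0$.

**Step 2: A Zero–One Law.** The gains at step $t$ sum to $\beta\Delta_t^2$, so $\sup_t\mathbb E\sum_iS_i^t<\infty$. By Fatou's lemma, $\liminf_t\max_iS_i^t<\infty$ almost surely.

Let $A$ be the set of blocks perturbed infinitely often. Step 1 shows that $\mathbb P(|A|\le b\mid\mathcal F_t)$ almost surely does not tend to zero. Lévy's zero–one law gives $|A|\le b$.

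For a fixed budget, take $b=B$. The conditional Borel–Cantelli lemma gives $\sum_t\sum_{i\notin A}\pi_i^t<\infty$. This forces $|A|=B$. Then $\sum_{i\in A}(1-\pi_i^t)=\sum_{i\notin A}\pi_i^t$ is summable too, so the blocks of $A$ are missed only finitely often. ∎

## Appendix B. Proof of Proposition 3.4

The following lemma uses the second-moment method for random characteristic functions (Diaconis and Freedman, 1984), together with radial smoothing.

**Lemma B.1.** *Let $h\in\mathbb R^k$, $k\ge3$, be a unit vector with $\max_jh_j^2\le\eta$. Let $z\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,1)$ be independent, and put $y=(z_j^2/\|z\|^2)_j$. Then, for an absolute constant $C$,*
$$d_{\rm TV}\big((y,\langle h,z\rangle),(y,\xi)\big)\le C\big(\eta+k^2e^{-1/(2\eta)}\big)^{2/5}.$$

*Proof.* Add an independent $\xi'\sim\mathcal N(0,k^{-4})$ to both second components. Given $u=z/\|z\|$, the addition to $\langle h,z\rangle$ amounts to shifting $\|z\|$ by $\xi'/\langle h,u\rangle$. The density of $\|z\|$ is unimodal and bounded by an absolute constant, and $\mathbb P(|\langle h,u\rangle|\le1/k)=O(k^{-1/2})$. Both laws therefore change by $O(k^{-1/2})$. This is within the claimed bound because $\eta\ge1/k$.

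Given $(|z_j|)_j$, the characteristic function of $\langle h,z\rangle$ is $\prod_j\cos(xh_jz_j)$. Its mean is $e^{-x^2/2}$ and its second moment is
$$\prod_j\frac{1+e^{-2x^2h_j^2}}2=e^{-x^2}\prod_j\cosh(x^2h_j^2)\le e^{-x^2+\eta x^4/2}.$$
For $x^2\le1/\eta$, its variance is thus at most $\eta x^4e^{-x^2/2}$. For larger $x^2$ it is at most $e^{-1/(2\eta)}$, since the left side decreases in $|x|$.

Let $f$ be the conditional density of $\langle h,z\rangle+\xi'$. Then $\mathbb Ef$ is the density of $\xi+\xi'$. Plancherel's identity gives
$$\mathbb E\|f-\mathbb Ef\|_2^2\le\varepsilon:=C\big(\eta+k^2e^{-1/(2\eta)}\big).$$
Cauchy–Schwarz on $[-R,R]$ and Chebyshev outside give $\mathbb E\|f-\mathbb Ef\|_1\le\sqrt{2R\varepsilon}+4/R^2$. Take $R=\varepsilon^{-1/5}$. ∎

We now couple (1) and (2) step by step, using the same masks while the scores agree. Let a subscript $m$ denote restriction to the perturbed blocks. For the neutral process, put
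$$e_t=\Big|\frac{\|\bar g_m^t\|^2}{\|\bar g^t\|^2}-\frac{|m^t|}{d}\Big|.$$
Given its size, the neutral mask is uniform, so its entries have nonpositive covariances. Condition 2 gives $\mathbb Ee_t^2\le L^{-3}$.

With high probability, condition 3 holds and $|m^t|\ge\rho d/4$ for all $t<T$. Consider a step where these bounds hold and $e_t\le\rho/8$. Lemma B.1 applies with $h=g_m^t/\|g_m^t\|$, $k=n|m^t|$ and $\eta=O(L^{-3})$. At total variation cost $O(L^{-1.2})$, it replaces the gains in (1) by
$$\beta\|g_m^t\|^2\xi_t^2\,\|v_i^t\|^2/\|v^t\|^2.$$

With $W_i^t=\|z_i^t\|^2$, the neutral gains differ from these by the common factor
$$\frac{\|\bar g^t\|^2\|v^t\|^2}{nd\,\|g_m^t\|^2}=\big(1+O(e_t+L^{-2})\big)\frac{\|v^t\|^2}{k}.$$
This factor is independent of $\xi_t$. Multiplying $\xi_t^2$ by a constant $\lambda$ changes its law by $O(|\lambda-1|)$.

The coupling therefore fails at step $t$ with conditional probability $O(e_t+L^{-1.2})$. That bound is trivial when $e_t>\rho/8$. Summing expectations gives $O(TL^{-1.2})=o(1)$. ∎

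## Appendix C. Freezing Time of the Neutral Sampler

**Proposition C.1.** *With high probability, the neutral sampler has a time $t_1=(1+o(1))L/\kappa$ such that $m^{t_1-1}\ne m^{t_1-2}$ and the mask is constant, of size $B$, on $[t_1+L^{0.2},T)$.*

Except with probability $O(TL^{-3/2})$, all $c_t$ with $t<T$ lie in $[L^{-4},L^4]$. We condition on such a sequence. All estimates are uniform in it, and $d$ is sufficiently large. Constants $c,C>0$ depend only on $\beta,n,\rho$. Put
$$\Lambda=\exp(L^{0.05}),$$
and write $x\approx y$ when $x/y=\Lambda^{o(1)}$.

### C.1 A Potential Function

Since $S^{t+1}\ge aS^t$, we have $\ell_{t+1}\ge a\ell_t$. Every block missed at time $t$ satisfies
$$\pi_i^{t+1}=q_t\pi_i^t,\qquad q_t:=\sqrt{a\ell_t/\ell_{t+1}}\le1.$$
Define
$$V_t=\sum_i\pi_i^t(1-\pi_i^t),\qquad u_t=\sum_im_i^{t-1}(1-\pi_i^t),\qquad P_t=\sum_i(1-m_i^{t-1})\pi_i^t.$$
Then
$$0<V_t\le u_t+P_t,\qquad u_t-P_t=|m^{t-1}|-B. \tag{7}$$

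Order the blocks by increasing $\pi_i^t$, and let $D_t$ be the largest absolute partial sum of $m_i^t-\pi_i^t$. Doob's inequality gives $\mathbb E[D_t^2\mid\mathcal F_t]\le4V_t$.

For nondecreasing $f:[0,1]\to[0,1]$ and $p\in(0,1]$, set
$$\mathcal K_pf(x)=1-(1-px)(1-f(px)),$$
$$\Phi_t(f)=\sum_i(1-\pi_i^t)f(\pi_i^t),\qquad R_t(f)=\sum_im_i^{t-1}(1-\pi_i^t)(1-f(\pi_i^t))\ge0.$$
The value $\mathcal K_pf(x)$ lies in $[0,1]$ and is nondecreasing in $x$, $p$ and $f$. Using $\sum_i(1-\pi_i)=d-B$ at times $t$ and $t+1$,
$$\Phi_{t+1}(f)+R_{t+1}(f)-\Phi_t(\mathcal K_{q_t}f)=\sum_i(m_i^t-\pi_i^t)\big(1-\mathcal K_{q_t}f(\pi_i^t)\big).$$
Summation by parts gives, pathwise and for all such $f$ simultaneously,
$$\big|\Phi_{t+1}(f)+R_{t+1}(f)-\Phi_t(\mathcal K_{q_t}f)\big|\le D_t. \tag{8}$$
Taking $f=0$ and $f(x)=x$ yields
$$|u_{t+1}-q_tV_t|\le D_t,\qquad V_{t+1}\le2V_t+D_t. \tag{9}$$

**Lemma C.2 (Eigenfunction).** *For $p\in(0,1)$ there are $r_p\in(p,1)$ and an increasing Lipschitz function $\psi_p$ on $[0,1]$ with*
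$$\psi_p(1)=1,\qquad \psi_p(x)\asymp x,\qquad \mathcal K_p\psi_p=r_p\psi_p.$$
*In particular, $\Phi_t(\psi_p)\asymp V_t$. Moreover, $r_q=e^{-\kappa}$.*

*Proof.* For $r>p$, put
$$\psi(x)=x\sum_{j\ge1}(p/r)^j\prod_{k=1}^{j-1}(1-p^kx).$$
This function is $C^1$, is comparable to $x$, and satisfies $r\psi(x)=1-(1-px)(1-\psi(px))$.

The value $\psi(1)$ decreases strictly in $r$ and diverges as $r\downarrow p$. At $r=1$ it telescopes to $1-\prod_{k\ge1}(1-p^k)<1$. So a unique $r_p\in(p,1)$ gives $\psi(1)=1$. For $p=q$ this is (3).

Let $x_0$ be the first point where $\psi=1$. The function increases strictly near zero. By the functional equation, strict increase on $[0,y]$ with $y\le x_0$ extends to $[0,\min(1,y/p)]$. Hence it extends to $[0,\min(1,x_0/p)]$. Also, $\psi(px)\ge1$ implies $\psi(x)>1$. Thus $\psi>1$ on $(x_0,1]$, which forces $x_0=1$. ∎

From now on, $p=\sqrt q$.

### C.2 The Initial Phase

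**Lemma C.3.** *With high probability, the following hold at all times up to $T$.*

*(a) $D_t\le L^2\sqrt{V_t}$.*

*(b) $\sum_iS_i^t\le CL^4d$, and at least $cd$ scores lie in $[L^{-5},L^5]$.*

*(c) $e^{-L^{0.6}}\le\ell_t\le CL^4$.*

*(d) $V_t\le de^{-cL^{0.3}}$ for $t\ge L^{0.9}$.*

*(e) $V_{t_*}\ge de^{-Ct_*}$ at $t_*=\lceil2L^{0.9}\rceil$.*

*Proof.* (a) Apply Markov's inequality and a union bound.

(b) By Chernoff bounds, at every step $\sum_iW_i^t\le2nd$ and at least $cd$ perturbed blocks have $W_i^t\ge1$. The first fact bounds the total score, so only $O(d/L)$ scores exceed $L^5$. The second gives $cd$ scores of at least $L^{-4}$.

(c) The upper bound follows from $B^2\le d\sum_iS_i^t/\ell_t$. For the lower bound, let $k=\lfloor L^{0.6}/(2\log(1/a))\rfloor$. If $t\le k$, use $\ell_t\ge a^t$.

Otherwise, call a block *high* at time $s\in[t-k,t]$ if $S_i^s\ge a^{s-t}e^{-L^{0.6}}$. A high block stays high. Let $\delta_s=(B-\#\{\text{high blocks}\})^+$. The other blocks have total sampling probability at least $\delta_s$. When perturbed, each becomes high except with probability at most $\varepsilon=e^{-\sqrt L}$.

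The number of new high blocks therefore dominates a sum of independent Bernoulli variables with mean $(1-\varepsilon)\delta_s$. Since $\delta_s$ is an integer,
$$\mathbb E[\delta_{s+1}\mid\mathcal F_s]\le\varepsilon\delta_s+\tfrac12\sqrt{\delta_s}\le\min\big\{2\varepsilon\delta_s+\varepsilon^{-1},\ \tfrac34\delta_s\big\}.$$
The first bound reduces the mean to at most $3/\varepsilon$ in $\lceil2\sqrt L\rceil$ steps. The second then gives $\mathbb E\delta_t\le e^{-cL^{0.6}}$.

If $\delta_t=0$, then $\ell_t>e^{-L^{0.6}}$. Otherwise $B$ blocks would have probability one and the rest positive probability. Take a union bound over $t$.

(d) Fix $t$. As in the lemma of Pliss, call $s<t$ a *record* if $a^{-s/2}\ell_s\le a^{-s'/2}\ell_{s'}$ for all $s'\in(s,t]$. By (c), the minimum of $a^{-s/2}\ell_s$ over any interval $[s_0,t]$ occurs within $CL^{0.6}$ of $s_0$. There are thus at least $cL^{0.3}$ records.

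At a record $s$, the products $Q_j=q_s\cdots q_{s+j-1}$ satisfy $Q_j\le p^j$ for $j\le t-s$. For $1\le k\le t-s$,
$$
\mathcal K_{q_s}\cdots\mathcal K_{q_{s+k-1}}\psi_p(x)
=1-(1-\psi_p(Q_kx))\prod_{j=1}^k(1-Q_jx)
\le\mathcal K_p^k\psi_p(x)\le r_p\psi_p(x).
$$
By (8), $\Phi(\psi_p)$ contracts by $r_p$ from each record to the next, or to $t$. The additive errors total at most $TL^2\sqrt d$. This proves (d).

(e) Write $m_i^s=\mathbf 1\{U_i^s<\pi_i^s\}$ with independent uniform variables. A block that has never been perturbed has probability at most $B/d$. So every block with $U_i^s\ge B/d$ for all $s<t_*$ is always missed. With high probability there are at least $\frac d2(1-B/d)^{t_*}$ such blocks. By (c), each has $\pi_i^{t_*}\in[q^{t_*}/(CL^2),B/d]$. ∎

### C.3 The Lower Tail of the Scores

In this subsection, times lie in $[L^{0.9},T]$. Put
$$\mathcal I=[e^{-2L^{0.6}},e^{-L^{0.1}}],\qquad J(y)=\lceil\log y/\log a\rceil,\qquad \nu=n/2.$$
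With weights $w_j=a^jc_{t-1-j}$ for $0\le j<t$, define
$$
Y_{i,t}(k)=\sum_{j<k}w_jW_i^{t-1-j},\qquad G_t(y)=\mathbb P(Y_{1,t}(t)\le y),\qquad
H_t(k,y)=\frac{\prod_{j<k}\big(y/(2w_j)\big)^\nu}{\Gamma(\nu k+1)}.
$$
Dropping the exponential factors from the $\chi_n^2$ densities and using Dirichlet's integral gives
$$\mathbb P(Y_{1,t}(k)\le y)\le H_t(k,y). \tag{10}$$
If $w_j\ge y$ for all $j<k$, the probability is also at least $e^{-1/2}H_t(k,y)$.

**Lemma C.4.** *Uniformly for $y\in\mathcal I$, $x\in[1/2,2]$ and $|t-t'|\le1$,*
$$G_t(y)\approx H_t(J(y),y),\qquad G_{t'}(xy)\approx x^{\nu J(y)}G_t(y),\qquad \log\frac1{G_t(y)}\asymp\log^2y.$$

*Proof.* We allow $y$ within a factor two of $\mathcal I$. For $k=J(y)+O(\log L)$, the ratios
$$H_t(k+1,y)/H_t(k,y)\qquad\text{and}\qquad H_{t+1}(k+1,y)/H_t(k,y)$$
lie in $[L^{-C},L^C]$, because $y/a^k$ and all $c_s$ lie between fixed powers of $L$. Changing $k$ by $O(\log L)$, or $t$ by one, therefore changes $H$ by a factor $e^{O(\log^2L)}=\Lambda^{o(1)}$.

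The upper bound on $G_t$ is (10). For the lower bound, choose $k_\pm=J(y)\pm\lceil C\log L\rceil$ so that $w_j\ge y$ for $j<k_-$ and $n\sum_{j\ge k_+}w_j\le y/(2L)$. The following independent events imply $Y_{1,t}(t)\le y$.

- The first $k_-$ terms sum to at most $(1-2/L)y$. This has probability at least $cH_t(k_-,y)$.
- Each term with $k_-\le j<k_+$ is at most $y/L^2$. This has probability at least $e^{-C\log^2L}$.
- The remaining terms sum to at most $y/L$. This has probability at least $1/2$.

This proves the first claim. The second follows from $H_t(k,xy)=x^{\nu k}H_t(k,y)$. The third follows from $\log H_t(J,y)=-\frac\nu2J^2\log(1/a)+O(J\log L)$, where $J=J(y)$. ∎

Since $J(y)\ge cL^{0.1}\gg\log\Lambda$, we obtain, for $y\in\mathcal I$ and $|t-t'|\le1$,
$$G_{t'}(y')\ge\Lambda^{-9}G_t(y)\quad\Longrightarrow\quad y'\ge(1-o(1))y. \tag{11}$$

Let $N_t(y)$ count the blocks that are perturbed at time $t-1$ and have $S_i^t\le y$. Note that $u_t\le N_t(\ell_t)$.

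**Lemma C.5.** *With high probability, for all $t\in[L^{0.9},T]$ and $y\in\mathcal I$, we have $\ell_t\in\mathcal I$ and*
$$dG_t(\ell_t)\le\Lambda(V_t+1), \tag{12}$$
$$N_t(y)\le\Lambda dG_t(y)+\sum_{j=1}^{t-1}\Lambda^{-10j}V_{t-j-1}. \tag{13}$$

*Proof.* Take a grid of $L^{O(1)}$ points in $\mathcal I$, including its endpoints, with consecutive ratios at most $1+1/L$. By Lemma C.4, $G_t$ changes by $\Lambda^{o(1)}$ between neighboring points.

Consider a grid point with $dG_t(y)\ge\sqrt\Lambda$. Choose $k=J(y)+O(\log L)$ with $a^kL^5\le y/L$. At time $t-k$, Lemma C.3(b) supplies $cd$ blocks with scores in $[L^{-5},L^5]$. Given $\mathcal F_{t-k}$, each independently satisfies $Y_{i,t}(k)\le(1-2/L)y$ with probability at least $\Lambda^{-o(1)}G_t(y)$.

By Chernoff and a union bound, at least $\Lambda^{-o(1)}dG_t(y)$ of them do so, for all these pairs $(t,y)$. Whatever their intervening masks, their scores at time $t$ lie in $[yL^{-C},(1-1/L)y]$. Hence, if $y\le\ell_t$,
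$$V_t\ge\Lambda^{-o(1)}\sqrt{y/\ell_t}\;dG_t(y).$$
At the right endpoint of $\mathcal I$, this would give $V_t\ge de^{-CL^{0.2}}$, contrary to Lemma C.3(d). Together with Lemma C.3(c), this shows $\ell_t\in\mathcal I$. The grid point just below $\ell_t$ now gives (12), which is immediate if $dG_t(y)<\sqrt\Lambda$ there.

For (13), fix a grid point $y$. Classify each counted block by the length $j$ of its run of perturbations ending at $t-1$.

If $j\ge J(y)$, then $Y_{i,t}(J(y))\le y$. The expected number of such blocks is at most $\Lambda^{o(1)}dG_t(y)$.

If $j<J(y)$, the block was missed at $t-j-1$, was perturbed at $t-j$, and has $Y_{i,t}(j)\le y$. The last event is independent of the first two, and a miss cannot raise a sampling probability. Given $\mathcal F_{t-j-1}$, the expected count is therefore at most $V_{t-j-1}H_t(j,y)$. Since $a^{j-1}\ge y$,
$$H_t(j,y)\le2(L^4\sqrt y)^{\nu j}\le\Lambda^{-11j}.$$
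Apply Markov's inequality with factor $\sqrt\Lambda$ to these $L^{O(1)}$ counts. For general $y$, round up to the grid. ∎

Let $\mathcal E$ be the event that Lemmas C.3 and C.5 hold.

### C.4 The Main Phase

Work on $\mathcal E$. Call $t$ *regular* if $V_{t-j}\le\Lambda^jV_t$ for all $0\le j\le t$. Suppose $t\in[L^{0.9},T)$ is regular and $V_t\ge\Lambda^2$. Then $D_{t-1}$, $D_t$, and the sums in (13) at times $t$ and $t+1$ are all $o(V_t)$.

**Step 1: The Level Barely Moves.** We show that
$$\Lambda^{-2}V_t\le dG_s(\ell_s)\le\Lambda^2V_t\qquad\text{for }s\in\{t,t+1\}. \tag{14}$$
Both upper bounds follow from (9) and (12). By (7), $u_t\ge V_t/3$, so (13) gives the lower bound at $s=t$.

Now (11) gives $\ell_t\ge(1-o(1))\ell_{t+1}$, so $q_t\ge q-o(1)$. By (9), $u_{t+1}\ge qV_t/2$, and (13) gives the lower bound at $s=t+1$. Applying (11) in the other direction yields $q_t=q+o(1)$.

**Step 2: The Potential Contracts at the Exact Rate.** Fix $\varepsilon\in(0,1/2)$. By (11), (13) and (14), $N_{t+1}((1-\varepsilon)\ell_{t+1})=o(V_t)$. Every other perturbed block has $1-\psi_q(\pi_i^{t+1})\le C\varepsilon$. Thus
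$$R_{t+1}(\psi_q)\le C\varepsilon u_{t+1}+o(V_t).$$
Since $u_{t+1}\le2V_t$ and $\varepsilon$ is arbitrary, $R_{t+1}(\psi_q)=o(V_t)$. Lipschitz continuity gives $\mathcal K_{q_t}\psi_q(x)=e^{-\kappa}\psi_q(x)+o(1)x$. So (8) becomes
$$\Phi_{t+1}(\psi_q)=\big(e^{-\kappa}+o(1)\big)\Phi_t(\psi_q), \tag{15}$$
uniformly in $t$. In particular, $V_{t+1}\ge cV_t$, and $t+1$ is regular.

**Step 3: Iteration.** Let $t_0$ maximize $\Lambda^tV_t$ over $t\le t_*$. This time is regular. By Lemma C.3(e), $V_{t_0}=d^{1-o(1)}$ and $\Lambda^{t_*-t_0}\le e^{Ct_*}$, so $t_0\ge L^{0.9}$.

Define the stopping time $t_1$ as the first $t\ge t_*$ with $V_t<\Lambda^2$. Iterating (15) from $t_0$ shows that, on $\mathcal E$, the time $t_1$ is regular and
$$t_1=(1+o(1))L/\kappa.$$
Finally, $\mathbb P(m^t=m^{t-1}\mid\mathcal F_t)\le e^{-V_t}$. With high probability the mask therefore changes at every $1\le t<T$ with $V_t\ge\Lambda^2$, including $t_1-1$.

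### C.5 The Final Phase

Define $\ell_t^*$ by $dG_t(\ell_t^*)=\Lambda^{-2}$. Lemma C.4 and (11) give $\ell_t^*\in\mathcal I$ and $\ell_{t+1}^*/\ell_t^*=1+o(1)$. Call $t$ *tame* if
$$N_t(\ell_t^*)=0\qquad\text{and}\qquad\ell_t\le q^{-1/2}\ell_t^*.$$
This property is $\mathcal F_t$-measurable. The conditional probabilities below are not conditioned on $\mathcal E$.

**Step 1: Drift.** Suppose $t$ and $t+1$ are tame. There are two cases.

- If $\ell_{t+1}\ge\ell_{t+1}^*$, then $q_t\le p$.
- Otherwise $u_{t+1}=0$, and (7) gives $0<V_{t+1}\le B-|m^t|\le D_t$. This case is impossible when $|m^t|=B$.

In both cases, $\Phi_{t+1}(\psi_p)\le r_p\Phi_t(\psi_p)+CD_t$. For $t\ge t_1$, let $X_t=\Phi_t(\psi_p)$ if all of $t_1,\ldots,t$ are tame, and $X_t=0$ otherwise. There are constants $r'<1$ and $C_0$ with
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le r_pX_t+C\sqrt{X_t}\le r'\max\{X_t,C_0\}. \tag{16}$$

**Step 2: Tameness Persists.** By (16), $\mathbb E[X_{t_1+j}\mid\mathcal F_{t_1}]\le C\Lambda^2$. With high probability, therefore, $X_t\le\Lambda^{5/2}$ throughout $[t_1,T]$.

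On $\mathcal E$, suppose $V_s\le3\Lambda^3$ for all $s\in[t_1,t]$. Then (11) and (12) give $\ell_t\le(1+o(1))\ell_t^*$. Regularity of $t_1$ and (13) give
$$N_t(\ell_t^*)\le\Lambda^{-1}+\sum_{j\ge1}3\Lambda^{3-9j}<1.$$
So $t$ is tame. If $t_1,\ldots,t$ are tame, the bound on $X_t$ gives $V_t\le\Lambda^3$, and (9) gives $V_{t+1}\le3\Lambda^3$. By induction, all times in $[t_1,T]$ are tame with high probability.

**Step 3: A Mask of Size $B$ Can Repeat.** Suppose $s-1$ and $s$ are tame and $|m^{s-1}|=B$. By Step 1, the missed blocks have $\pi_i^s\le p$. By tameness, the perturbed blocks have $\pi_i^s\ge q^{1/4}$. Also $u_s=P_s$. Hence
$$\mathbb P(m^s=m^{s-1}\mid\mathcal F_s)\ge e^{-CP_s}.$$
If the mask repeats and $s+1$ is tame, then $P_{s+1}\le pP_s$. Multiplying the successive bounds and enlarging $C$ gives
$$\mathbb P(\text{the mask repeats until }T\text{ or until tameness fails}\mid\mathcal F_s)\ge e^{-CP_s}. \tag{17}$$

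**Step 4: Repeated Attempts.** Let $\zeta$ be the first $t>t_1$ at which one of the following holds:

1. tameness has failed;
2. $X_t>\Lambda^3$;
3. $|m^{t-1}|=B$ and $P_t\le1/L$.

Start at any time before $\zeta$ and no later than $t_1+L^{0.2}$. By (16), with conditional probability $1-o(1)$, we reach a time $t$ with $X_t\le C_0$ within $L^{0.06}$ steps. Unless tameness has failed, $V_t\le C$ there.

A sum of independent Bernoulli variables with integer mean has that mean as a mode (Darroch, 1964). Together with Chebyshev's inequality, this gives $\mathbb P(|m^t|=B\mid\mathcal F_t)\ge c$. Also $\mathbb E[P_{t+1}\mid\mathcal F_t]\le V_t$. With probability bounded below, we thus have both $|m^t|=B$ and $P_{t+1}\le C$. By Step 3, $\zeta$ then occurs within $O(\log L)$ further steps with probability bounded below.

Each stretch of $L^{0.1}$ steps therefore reaches $\zeta$ with conditional probability at least $c$. So $\zeta\le t_1+L^{0.2}$ with high probability. Step 2 excludes alternatives 1 and 2. Applying (17) with $P_\zeta\le1/L$ proves Proposition C.1. ∎

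## Appendix D. Proof of Theorems 3.5 and 3.6

**Transfer to CurvZO.** By Proposition 3.4, the conclusion of Proposition C.1 holds for (1), as does the score bound in Lemma C.3(b). With high probability, the mask equals $\mathbf 1_{A'}$ on $[T/4,T)$ for some set $A'$ of size $B$, and all scores up to $T$ are at most $d^2$. The neutral law is invariant under permutations, so the law of the support of $m^{T-1}$ is within $o(1)$ of uniform on $B$-element subsets.

**No Change After Time $T$.** For $t\ge T$, let $\mathcal B_t$ be the event that some block is perturbed throughout $[3t/4,t)$ without ever gaining $\theta$. By (5),
$$\mathbb P(\mathcal B_t)\le d(1-p_0/2)^{t/4-1}.$$

Suppose the mask remains $\mathbf 1_{A'}$ before $t$ and $\mathcal B_t$ does not occur. Scores outside $A'$ are then at most $d^2a^{3t/4-1}$, and scores inside are at least $\theta a^{t/4}$. The budget forces $\ell_t\ge\theta a^{t/4}$. Since $\theta\ge d^{-O(1)}$,
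$$\mathbb P(m^t\ne\mathbf 1_{A'}\mid\mathcal F_t)\le2\sum_{i\notin A'}\pi_i^t\le d^{O(1)}a^{t/4}.$$
Both bounds sum to $o(1)$ over $t\ge T$, because $T/L\to\infty$. With high probability, then, $A=A'$ and $\tau=(1+o(1))L/\kappa$.

**Asymptotics of $\kappa$.** Put $\Pi=\prod_{k\ge1}(1-q^k)$ and $f_j=q^j\prod_{k=1}^{j-1}(1-q^k)$. Since $\sum_jf_j=1-\Pi$, equation (3) reads $\sum_jf_j(e^{\kappa j}-1)=\Pi$. Hence
$$\kappa(1-\Pi)\le\Pi\le\frac{\kappa}{(1-qe^\kappa)^2}.$$
As $\beta\to0$, we have $\log(1/q)\sim\beta/2$. Comparison with $\int_0^\infty\log(1-e^{-x})\,dx=-\pi^2/6$ gives $\log\Pi\sim-\pi^2/(3\beta)$. The left inequality shows $\kappa=O(\Pi)=o(\beta)$, and the right one then gives $\Pi=O(\kappa/\beta^2)$. Therefore $\log\kappa\sim\log\Pi$. ∎

## Appendix E. Proof of Proposition 3.7

Put $x=\ell^{-1}\sum_j\pi_jF_j>0$. By (4),
$$\pi_i\le x+(3-\pi_i)F_i/\ell,$$
with equality when $\pi_i<1$. At least one probability is below one, so $x<1$. It follows that $\pi_i\ge x$ for every $i$.

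Thus $\ell x=\sum_j\pi_jF_j\ge x\sum_jF_j$, which gives $\ell\ge\sum_jF_j$. Consequently,
$$x\le\pi_i\le x+\frac{3F_i}{\sum_jF_j}.$$
Summing over $i$ gives $dx\le B\le dx+3$, and the claim follows. ∎
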